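# Thresholds and Lengths of Exact Graph-Walking Programs in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph-walking program is a list of conditions on vertex features. It is exact if an agent following it along all admissible edges at once ends on precisely a given target set. We determine when exact programs from one source to $j$ prescribed targets exist in a sparse random digraph with $k$ equal colour classes and mean out-degree $d$. They do so with non-vanishing probability exactly in a bounded window of degrees. For colour programs the window is $k\rho^j>1$, where $\rho\le1$ solves $\rho e^{-\rho}=(d/k)e^{-d/k}$. Inside it, the shortest program, given that one exists, has length $(1+o(1))\sum_{i\le j}\log n/\log(k\rho^i)$. We also determine the windows for programs that never partially halt and for toset programs.

## 1 Introduction

Two groups of records in a graph database can be related by describing the walks that lead from one to the other. Belcak and Wattenhofer [1] formalised such descriptions as *graph-walking programs* and gave algorithms that list them in order of length. Such a search produces nothing unless a program exists, and it must run at least to the length of the shortest one.

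As an example, consider a message whose header is a list of labels. A relay that receives it removes the first label and passes the message to every neighbour carrying that label. The sender wants the message to be held by exactly the intended recipients when the header runs out. With too few links, the recipients cannot be reached. With too many, stray copies multiply. We ask: *in a typical graph, how many targets chosen in advance can one program address, and how long must it be?*

Fix $k\ge2$, $j\ge1$ and $d>0$. Let $G$ have $n$ vertices, $n/k$ of each of $k$ colours. Each ordered pair of distinct vertices is an edge independently with probability $d/n$. A source $s$ and a set $T\not\ni s$ of $j$ targets are fixed before the edges are drawn.

An *instruction* is a non-empty set of colours, and a *toset program* is a list $p=c_1\cdots c_\ell$ of instructions. (The criteria of [1] express all sets of colours as disjunctions of equalities.) In a *colour program* each instruction is a single colour. A walk $v_0\cdots v_\ell$ *obeys* $p$ if the colour of $v_i$ lies in $c_i$ for all $i\ge1$. The endpoints of such walks from a set $S$ form $E_p(S)$, and $p$ is *exact* if $E_p(s)=T$. For colour programs we assume, as we must, that $T$ is monochromatic.

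Put $\lambda=d/k$, let $q$ be the least solution of $q=e^{\lambda(q-1)}$, and define
$$\rho=\lambda q,\qquad \mu_i=k\rho^i .$$
Then $\rho\le1$ and $\rho e^{-\rho}=\lambda e^{-\lambda}$. As $d$ grows, $\rho$ rises to $1$ at $d=k$ and then falls towards $0$. Hence $\mu_j>1$ exactly when $k^{1-1/j}<d<d_j$, for a number $d_j>k$. Our results are as follows.

| Kind of exact program | Exists with non-vanishing probability iff | |
|---|---|---|
| colour | $k^{1-1/j}<d<d_j$ | Theorem 1 |
| colour, never partially halting | $k(\lambda e^{-\lambda})^j>1$ | Proposition 1 |
| toset | $1<d<d_j^*$ | Theorem 2 |

Here $d_j\le d_j^*<\infty$. The negative statements cover programs of every length and include the endpoints of the windows. For $k=2$ and $j=1,2,3$, the colour windows are approximately $(1,3.51)$, $(1.41,2.73)$ and $(1.59,2.48)$.

For colour programs we also show that the probability of existence converges, and that the shortest program is asymptotically of length
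$$\sum_{i=1}^j\frac{\log n}{\log\mu_i}.\tag{1}$$
To see why this is plausible, trace $i$ paths backwards together. Each step offers $k$ colours. Each path has $\lambda$ extensions of a given colour on average, and the stray walks from a new vertex die out with probability $q$. The number of options therefore grows by a factor $\mu_i$ per step. About $n$ options are needed before two paths join, or before the last path meets $s$.

Two things complicate the proof. Exactness is not monotone in the edge set. Moreover, $n$ options exhaust the graph, so a branching approximation fails just where the paths should join.

Section 2 discusses earlier work, Section 3 treats colour programs, and Section 4 treats toset programs.

## 2 Related Work

Our question belongs both to subset reachability in automata and to the study of distances in random graphs.

Belcak and Wattenhofer [1] prove their mining algorithms correct and complete, but do not analyse random inputs. In the worst case, reachability of a given subset is PSPACE-complete already for deterministic automata [3].

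For random deterministic automata, short synchronising words have been studied extensively; see for instance Nicaud [11]. Friedman et al. [9] show that words of logarithmic length in a few random permutations carry any tuple of fixed size to any other. Neither setting has stray walks. Sparse random nondeterministic automata were studied experimentally by Tabakov and Vardi [14].

Closest to our work is that of Carayol, Duchon, Koechlin and Nicaud [5]. They add one transition to a random deterministic automaton and use a Galton–Watson approximation to construct reachable sets of any fixed size. Their aim is a lower bound on state complexity, so the sets are not prescribed. To our knowledge, the thresholds and the length formula above are new.

Ordinary reachability in random digraphs has its threshold at $d=1$ [10]. The dual parameter $\rho$ is familiar from the diameter of sparse random graphs, where it governs neighbourhoods that stay thin [12]. Percolation of words [2] asks which colour sequences can be read along a path, without restricting where else they lead.

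We borrow several techniques. Lemma 3 is a second-moment count of rooted extensions in the style of Spencer [13], with a spreadness condition akin to that of [7]. Lemma 4 encodes walks in tangle-free graphs, an idea from [8, 4]. We use Lévy's zero–one law and the conditional Borel–Cantelli lemma [15]. We also use a case of Shearer's inequality [6]: any $i$ of $j$ exchangeable random variables have at least $i/j$ of the joint entropy.

## 3 Simple Colour Programs

### 3.1 Preliminaries

Logarithms are natural, and *whp* means with probability tending to $1$ as $n\to\infty$. We write $E_p^i$ for the endpoints after the first $i$ instructions of $p$.

In a *Poisson tree*, every vertex independently has Poisson$(\lambda)$ children of each colour. Let $q_i$ be the probability that no path from the root obeys a given colour program of length $i$. Then $q_0=0$, $q_i=e^{\lambda(q_{i-1}-1)}$ and $q_i\uparrow q$.

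We reveal $G$ by searches. To *expand* a vertex forwards or backwards is to test the untested pairs leaving or entering it. A vertex is *used* once it has been met or set aside. Suppose $u$ vertices are used. In a new expansion, the numbers of unused neighbours of each colour are within total variation distance $O(u/n)$ of independent Poisson$(\lambda)$ variables. A new edge to a used vertex appears with probability $O(u/n)$. So, while at most $n^{1/3}$ vertices are used, searches can be coupled with disjoint independent Poisson trees, with error $O(n^{-1/3})$. We call this *the coupling*.

When $\lambda>1$, fix $\gamma\in(1,\lambda)$. By Chernoff's bound there is $\eta>0$ such that, with at most $n^{1/3}$ vertices used, any $x$ of them not yet expanded satisfy
$$\Pr(\text{they have fewer than }\gamma x\text{ unused out-neighbours of a given colour})\le e^{-\eta x}.\tag{2}$$
The same lower-tail bound holds for a Poisson$(\lambda x)$ variable. Put $B=\lceil\log^2n\rceil$, $L=\lceil\log n\rceil$ and $M=(L+1)B$.

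**Lemma 1 (Stray Walks).** *Let $U$ be a set of $O(\log n)$ vertices, let $v_1,\dots,v_r\in U$ be distinct, and let $p^1,\dots,p^r$ be non-empty programs. Call $v_a$ blocked if no walk from $v_a$ with all later vertices outside $U$ obeys $p^a$.*

1. *Suppose the programs have bounded length. Let $y_a$ be the probability that no path from the root of a Poisson tree obeys $p^a$. Then all $v_a$ are blocked with probability $(1+o(1))\prod_a y_a$. This remains true if we also require that no vertex outside $U$, reached in this way along a prefix of some $p^a$, has an edge to $U$.*
2. *For colour programs of length $O(\log n)$, fixed $\varepsilon>0$ and large $n$, all $v_a$ are blocked with probability at most $(q+\varepsilon)^r$.*

*These events are independent of the edges inside $U$.*

*Proof.* Set $U$ aside and search from $v_1,\dots,v_r$ in turn, following the respective programs through unused vertices.

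1. Stop a search if it meets $n^{1/4}$ vertices. Given the earlier searches, it is stopped or finds an edge to a used vertex with probability $O(n^{-1/4})$. It dies out before completing its program with probability $y_a+O(n^{-1/4})$. Both probabilities in the statement are therefore bounded above and below by products $\prod_a(y_a\pm O(n^{-1/4}))$. The claim follows because $y_a\ge e^{-d}$.

2. We may assume $\lambda>1$, since otherwise $q=1$. We may also assume the programs are long, since extending them makes blocking more likely. Keep at most $B$ vertices per level. For any constant $K$, the coupling shows that a search has more than $K$ vertices on some bounded level with probability at least $1-q-\varepsilon/2$. By (2), it then grows to $B$ vertices and stays at that size, except with probability $\sum_{i\ge0}e^{-\eta K\gamma^i}+O(\log n)e^{-\eta B}$. This is less than $\varepsilon/2$ for large $K$. ∎

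**Lemma 2 (Large Endpoint Sets Stay Large).** *Let $\lambda>1$. Whp, for every vertex $u$ and every colour program $p$ of any length, if $|E_p^i(u)|\ge M$ for some $i\le L$, then $|E_p(u)|\ge B$.*

*Proof.* First fix $u$ and a program $p$ of length $2L$. Reveal the sets $E_p^0(u),E_p^1(u),\dots$ until one contains $B$ vertices that lie in none of the earlier sets. If $|E_p^i(u)|\ge M$ with $i\le L$, this happens by level $i$, and fewer than $M$ vertices have been expanded.

Set the expanded vertices aside and start a new search from $B$ of the new ones. Keep $B$ vertices per level up to level $L$, and at most $BM$ per level afterwards. We have $\gamma^L\ge M$. So by (2), except with probability $2Le^{-\eta B}$:

- every level from $i$ to $2L$ has at least $B$ vertices;
- the search has $BM$ vertices on level $2L$, so some $v\in E_p^L(u)$ has at least $M$ endpoints under the last $L$ instructions.

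A union bound gives this whp for all $nk^{2L}$ pairs $(u,p)$. For a program of arbitrary length, pad it at the end and apply the statement to $u$, then to $v$, and so on. ∎

### 3.2 Building Programs on Scaffolds

We give the construction in a form that will also serve for toset programs.

**Definition 1 (Pattern and Weight).** An *$(i,h)$-pattern* $x$ is an array of colours with $i$ rows and $h$ columns. Its program lists the sets of colours in its columns. Let $a_r$ be the number of distinct colours in the $r$-th column from the end, and put
$$y_0=0,\qquad y_r=e^{-\lambda a_r(1-y_{r-1})},\qquad w(x)=\prod_{r=1}^h\lambda y_r .$$
We call $w(x)$ the *weight* of $x$. The pattern is *plain* if all its rows are equal.

Thus $y_r$ is the probability that no path from the root of a Poisson tree obeys the last $r$ instructions. Plain patterns have weight $\pi_h=\prod_{r\le h}\lambda q_r$. Note that $\pi_h\le\rho^h$ and $\pi_h^{1/h}\to\rho$.

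**Definition 2 (Spread Family).** Let $h$ divide $b$, and cut each $(i,b)$-pattern into consecutive $(i,h)$-patterns. A non-empty family of $(i,b)$-patterns is *$(h,g)$-spread* if

1. the product of the weights of the pieces is the same number $w$ for every member, and
2. for every non-empty set $I$ of rows, at most a fraction $w^{|I|}/g$ of the members have any prescribed contents in those rows.

For example, since $\pi_h\le1$, the plain $(i,h)$-patterns are $(h,k^h\pi_h^i)$-spread.

As in [1], a program *partially halts* if, before its end, it reaches a vertex with no out-neighbour satisfying the next instruction.

**Lemma 3 (Embedding).** *Suppose that for each $i\le j$ there is an $(h,g_i)$-spread family of $(i,b)$-patterns with $g_i>1$. Fix $\varepsilon>0$. There is a constant $C$ such that the following holds for every fixed $N$.*

*Condition on a search that has used a bounded set $U_0$. Let $U_0$ contain $N$ vertices, called entries, and $N$ identically coloured $j$-tuples, called exits, all these vertices being distinct. Assume that no entry has been expanded forwards or has a known outgoing edge, and that no exit vertex has been expanded backwards.*

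*Then, with probability at least $(1+C/N)^{-1}-o(1)$, some program of length*
$$(1+\varepsilon)\sum_{i\le j}\frac{b\log n}{\log g_i}+O(1)$$
*leads from an entry exactly to an exit. It is a colour program if the patterns are plain and the exits monochromatic. It does not partially halt if $h=1$.*

*Proof.* **The scaffold.** We define a tree $F$, directed away from its root. It is made of *strands*, which are paths with $b$ edges. The strands lying side by side on the same levels form a *block*. Starting from the root, $F$ has phases $1,\dots,j$. Phase $i$ consists of $\lceil(1+\varepsilon)\log n/\log g_i\rceil$ consecutive blocks of $i$ strands. At the top of each phase $i\ge2$, one vertex has two children. One extra block of $j$ strands ends in the $j$ leaves. The root and the leaves are *terminals*, and the other vertices are *inner*.

A *copy* is an injection $\varphi$ that sends the root to an entry, the leaves in order to an exit, and the inner vertices outside $U_0$. In each block $\beta$ of phase $i$, the colours of the lower $b$ vertices of the strands must form a pattern of the $i$-th family. We write $\mathcal X_\beta,i_\beta,w_\beta,g_\beta$ for this family and its parameters. In the extra block, the lower $b$ vertices of each strand must have the colour of its leaf. The program of a copy lists the sets of colours on its levels below the root.

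A non-leaf vertex $v$ is *clean* if no walk that leaves $\varphi(v)$ by an edge outside the copy can obey the program as far as the next level divisible by $h$. Let $y_\varphi(v)$ be the corresponding probability from Definition 1. A copy is *good* if its edges are present and all its non-leaf vertices are clean. The program of a good copy has all the required properties. Let $Y$ be the number of good copies.

**First moment.** Apply Lemma 1(1) with $U=U_0\cup\varphi(F)$. The conditioning only excludes some edges into $U_0$, which does not affect that estimate. An additional edge from a non-leaf vertex of the copy into $U$ has probability $o(1)$. Writing $e(\cdot)$ for the number of edges, we get
$$\Pr(\varphi\text{ good})=(1+o(1))(d/n)^{e(F)}\prod_v y_\varphi(v).$$
There are $e(F)-j$ inner vertices, each with about $n/k$ possible images of a given colour. Hence
$$\mathbb EY=\Theta\Big(N^2n^{-j}\prod_\beta|\mathcal X_\beta|\,w_\beta^{i_\beta}\Big).\tag{3}$$
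Products over $\beta$ omit the extra block. The implied constants absorb that block and the branch vertices, and do not depend on $N$.

**Second moment.** Fix $\varphi$. For another copy $\varphi'$, let $H\subseteq F$ consist of the vertices and edges that $\varphi'$ maps to vertices and edges of $\varphi(F)$. Apply Lemma 1(1) to the union of $U_0$ and both copies, keeping one condition at each shared vertex. This gives
$$\Pr(\varphi'\text{ good}\mid\varphi\text{ good})\le(1+o(1))(d/n)^{e(F)-e(H)}\prod_{v\notin H}y_{\varphi'}(v).\tag{4}$$
The copies with $H$ empty contribute at most $(1+o(1))\mathbb EY$ in total.

Call a component of $H$ *anchored* if it contains a terminal, and *free* otherwise. Let $f$ be the number of free components. Let $r$ be the number of terminals in $H$ minus the number of anchored components. Since $H$ is a forest, $e(H)$ exceeds the number of inner vertices of $H$ by $r-f$.

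Fix $H$ and the restriction of $\varphi'$ to $H$, and sum (4) over $\varphi'$. We compare the result with (3).

- The power of $n$ changes by $r-f$.
- If there is an anchored component, the entry or the exit is determined, which gives a factor $1/N$.
- Suppose $H$ contains a non-empty set $I$ of strands of block $\beta$. Their weight $w_\beta^{|I|}$ disappears, but their colours are prescribed. By spreadness, the net factor is at most $1/g_\beta$.
- A component is incident with at most $j+1$ edges of $F$ outside it. So it meets at most $j+1$ strands that it does not contain, and each changes the sum by a bounded factor.

The sum is therefore at most
$$\mathbb EY\cdot C_1^{f+1}\,n^{r-f}\,\Gamma(H),\qquad \Gamma(H)=\prod_{\beta:\ H\text{ contains a strand of }\beta}g_\beta^{-1},$$
for a constant $C_1$, with a further factor $1/N$ if $H$ has an anchored component.

A component is determined by its top vertex and the at most $j$ edges leaving it downwards. Its image is determined by the images of its at most $j$ lowest vertices. So there are $(\log n)^{O(1)}$ choices for a free component and its image, and the sum over all non-empty sets of free components contributes a factor $o(1)$. An anchored component keeps its levels under the overlap, so it has $O(1)$ possible images.

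Deleting free components can only increase $\Gamma$. It thus remains to show that $\sum n^r\Gamma(H)=O(1)$ over the graphs $H$ with only anchored components.

Suppose $r=0$, and let the tallest component have height $u$. There are $(u+2)^{O(1)}$ such graphs. Each contains strands of at least $u/b-3$ blocks of the phases. Since all $g_i>1$, the sum over $u$ converges.

Suppose $r\ge1$. Deleting the top level of phase $j-r+1$ and everything above it leaves $j-r+1$ subtrees, with $j$ leaves in total. If every component containing a leaf stayed inside one of them, terminals would outnumber anchored components by at most $r-1$. So $H$ contains a path through the last $r$ phases, and $n^r\Gamma(H)\le n^{-\varepsilon r}$. There are only $(\log n)^{O(1)}$ such graphs.

We conclude that $\mathbb EY^2\le(1+C/N+o(1))(\mathbb EY)^2$. The lemma follows from $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

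### 3.3 Excluding Shorter Programs

The walks of a program need not form a scaffold, because they may use the same edge at different times. We show that this gives no advantage.

**Lemma 4 (Length Lower Bound).** *Let $\mu_j>1$, $\tau=\sum_{i\le j}1/\log\mu_i$ and $\delta>0$. Whp no exact colour program is shorter than $(\tau-\delta)\log n$.*

*Proof.* Put $R=\lceil\sqrt{\log n}\rceil$. The expected number of subgraphs with $v\le3R$ vertices and $v+1$ edges is at most $\sum_{v\le 3R}(v^2d)^{v+1}/n=o(1)$. So whp every connected subgraph with at most $3R$ edges has at most one cycle, ignoring directions.

On this event, *at most two walks of a given length at most $R$ join any two given vertices*. Indeed, the union of three such walks would have at most one cycle. If that cycle is directed, a walk in the union is determined by its ends and its length. Otherwise all walks are paths, and there are at most two.

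Let $p$ be exact, of length $\ell\le\tau\log n$. For each $i\geq 1$, give every vertex of $E^i_p(s)$ an in-neighbour in $E_p^{i-1}(s)$ as its parent. Following parents back from the targets gives $j$ *lineages*, which move in $\ell$ rounds. When several lineages arrive at the same vertex in the same round, only the one of least index continues. Let $\ell_i$ be the number of rounds in which exactly $i$ lineages move. We claim that for any fixed $\delta'>0$, whp all such programs satisfy
$$\sigma_r:=\sum_{i\ge r}\ell_i\log\mu_i\ \ge\ (j-r+1-\delta')\log n\qquad(1\le r\le j).\tag{5}$$

Fix $r$. The *trace* consists of the rounds with at least $r$ moves, read in order, and by lineage index within a round. Initially $s$ and the targets are *seen*. A move is

- *fresh* if it arrives at an unseen vertex;
- a *collision* if it takes a new edge to a seen vertex;
- a *repeat* if it takes an edge taken before.

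The seen vertices and taken edges initially form $j+1$ components. At the end of the trace they form at most $r$. Only collisions reduce this number, so there are $\chi\ge j-r+1$ collisions.

**Counting shapes.** The *shape* of the trace is obtained by forgetting the names and colours of fresh vertices and numbering them in order of appearance. A repeat cannot be the first move of a lineage, nor directly follow a fresh move. So each maximal run of repeats follows a collision. Cut these runs into at most $\chi+j\ell/R$ pieces of length at most $R$.

Record the last round of each lineage, the place and end vertex of each collision, and the place, length and end vertex of each piece. These data determine both ends of every move that is not a repeat, and hence the graph of the shape. One more bit per piece determines the repeats. So the number of shapes with $\chi$ collisions that we need to consider is at most
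$$(\log n)^{O(\chi+\sqrt{\log n})}.$$

**Counting traces of one shape.** Let $U$ be the set of seen vertices. Since $T\subseteq U$ and $p$ is exact, each fresh vertex is blocked for the suffix of $p$ that follows it. This suffix is determined by the colours in the trace. By Lemma 1(2), in the expected number of traces each fresh move contributes at most
$$(n/k)(d/n)(q+\varepsilon)=\rho(1+\varepsilon/q).$$
Each collision contributes $d/n$.

The vertices reached in one round have a common colour, for which there are at most $k$ choices. If the round contains a repeat, this colour is already determined. Setting aside the factors $1+\varepsilon/q$ and $d/n$, a round with $i$ moves therefore contributes

- $\mu_i$ if all its moves are fresh;
- at most $1\le\mu_i$ if it contains a repeat;
- at most $k$ otherwise, in which case it contains a collision.

The expected number of traces of the shape is thus at most $n^{O(\varepsilon)}(kd/n)^\chi e^{\sigma_r}$. Summing over $\chi\ge j-r+1$ and the shapes that violate (5) gives $n^{-\delta'+O(\varepsilon)+o(1)}$. For small $\varepsilon$ this proves (5).

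Finally, put $\alpha_0=0$ and $\alpha_i=1/\log\mu_i$. This sequence is non-decreasing, so summation by parts gives
$$\ell=\sum_{r=1}^j(\alpha_r-\alpha_{r-1})\sigma_r\ge(\tau-\delta'\alpha_j)\log n .$$
Take $\delta'=\delta/\alpha_j$. ∎

### 3.4 The Two Ends of a Program

The remaining obstructions lie close to $T$ and close to $s$. To describe the first, give each target a Poisson tree directed towards it. Give each non-root vertex of these in-trees its own Poisson out-tree. By the coupling, a search of bounded depth around $T$ whp looks like this forest and avoids $s$.

**Definition 3 (Bundle).** A *bundle* of depth $h$ consists of one path with $h$ edges to each target, within its in-tree. Its program lists the sets of colours on the levels below the top. The bundle is

- *plain* if every level is monochromatic;
- *clean* if no vertex of it at distance $i\ge1$ from its target has an out-tree path obeying the last $i$ instructions;
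- *bare* if no such vertex has an out-tree child satisfying the next instruction.

We consider three kinds of bundle: clean, plain clean, and plain bare. Each kind is closed under truncation. Let $\mathcal A$ be the event that plain clean bundles of all depths exist.

**Lemma 5 (Target End).**

1. *Fix $h$. Whp, under the coupling, an exact toset program yields a clean bundle of depth $h$. An exact colour program yields a plain clean one, which is bare if the program does not partially halt.*
2. *If the expected number of bundles of one kind and depth $h$ is bounded in $h$, then almost surely there are none of large depth. Hence whp there is no corresponding program.*
3. *Almost surely on $\mathcal A$, for every $N$ there is a depth with $N$ plain clean bundles having different colour sequences.*

*Proof.*

1. The search to depth $h$ avoids $s$, so the program is longer than $h$. Take the last $h$ edges of an obeying walk to each target. An out-tree path that violates cleanness would give an endpoint outside $T$. If the program does not partially halt, an out-tree child satisfying the next instruction extends to such a path.

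2. By Fatou's lemma, almost surely there is a $K$ such that infinitely many depths have at most $K$ bundles. At each such depth, their top vertices all lack in-tree children with conditional probability at least $e^{-djK}$. So this almost surely happens at some depth. Now apply item 1 with large $h$.

3. Fix $r$ with $k^r\ge N$. Given a plain clean bundle, there is a conditional probability, bounded below independently of its depth, that all $k^r$ colour sequences extend it to plain clean bundles. It suffices that the necessary in-tree children exist and have trivial out-trees. Lévy's zero–one law gives the claim. ∎

For the source, take an independent Poisson out-tree. For a colour program $z$, let $m_z$ be the number of paths from the root that obey $z$. Let $\mathcal B$ be the event that $m_z=1$ for infinitely many $z$.

**Lemma 6 (Source End).**

1. *Almost surely on $\mathcal B$, for every $N$ there are $N$ programs of a common length with $m_z=1$.*
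2. *Under the coupling to depth $\lceil(\log\log n)^2\rceil$, the probability that $\mathcal B$ fails and an exact colour program exists tends to $0$.*

*Proof.* Item 1 follows as in Lemma 5(3). If $m_z=1$, then with a fixed positive probability the same holds for all extensions of $z$ by $r$ colours.

For item 2, reveal the numbers $m_z$ in order of length. Given the past, $m_{zc}$ is Poisson$(\lambda m_z)$. The conditional Borel–Cantelli lemma shows that, almost surely outside $\mathcal B$,
$$\sum_z m_ze^{-\lambda m_z}<\infty.\tag{6}$$

Let $\lambda\le1$. By (6) and the same lemma, only finitely many pairs $(z,c)$ have $m_z>0=m_{zc}$. An infinite tree would therefore have a program $z$ and a colour $c$ with $m_{zc^i}>0$ for all $i$. This has probability zero, because a Poisson$(\lambda)$ branching process dies out. So outside $\mathcal B$ the tree is finite, and whp it avoids $T$.

Let $\lambda>1$. Choose $a>0$ with $k\gamma^{-a}\le1/8$. Then choose $K$ such that, for $x>K$ and $X\sim\text{Poisson}(\lambda x)$,
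$$k\,\mathbb E[X^{-a};\,X\ge1]\le k(\gamma x)^{-a}+ke^{-\eta x}\le x^{-a}/4 .$$
For $h\ge h_0$, let $Q_h$ be the sum of $m_z^{-a}$ over those $z$ of length $h$ whose prefixes $z'$ of lengths $h_0,\dots,h$ all have $m_{z'}>K$. Then $\mathbb EQ_h\le k^{h_0}4^{h_0-h}$. So almost surely, for every $h_0$, we have $Q_h\le2^{-h}$ for all large $h$.

By (6), outside $\mathcal B$ only finitely many $z$ have $1\le m_z\le K$. For some $h_0$, then, $Q_h$ includes every $z$ of length $h$ with $m_z>0$. Thus every sufficiently long $z$ has $m_z=0$ or $m_z\ge2^{|z|/a}$.

At depth $\lceil(\log\log n)^2\rceil$ this bound exceeds $M$. Up to that depth the tree has expected size $n^{o(1)}$, so the coupling applies and whp avoids $T$. An exact program would have to be longer than this depth. By Lemma 2, it would then have at least $B>j$ endpoints. ∎

**Theorem 1 (Colour Programs).** *Let $T$ be monochromatic.*

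1. *If $\mu_j\le1$, then whp there is no exact colour program.*
2. *If $\mu_j>1$, the probability that one exists tends to $\theta=\Pr(\mathcal A)\Pr(\mathcal B)$, and $0<\theta<1$. Conditionally on existence, the length of the shortest one, divided by $\log n$, converges in probability to $\tau=\sum_{i\le j}1/\log\mu_i$.*

*Proof.* The expected number of plain clean bundles of depth $h$ is $k^h\pi_h^j\le\mu_j^h$. Lemma 5(2) gives item 1.

Let $\mu_j>1$. The searches around $T$ and $s$ can be coupled jointly with independent trees. By Lemmas 5(1) and 6(2), a program therefore exists with probability at most $\theta+o(1)$.

For the converse, fix $\delta>0$. Use the plain patterns in Lemma 3, with $b=h$ and $g_i=k^h\pi_h^i$. Since $g_i^{1/h}\to\mu_i$, we can choose $h$ and $\varepsilon$ so that all $g_i>1$ and the resulting programs have length at most $(\tau+\delta/2)\log n$.

Fix $N$. Search from $s$ level by level until $N$ programs of the same length each have a single endpoint. These endpoints are the entries. Search around $T$ level by level until there are $kN$ plain clean bundles with different colour sequences. Their top levels are pairwise disjoint, and $N$ of them have the same colour. These are the exits.

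By Lemmas 5(3) and 6(1), both searches succeed within a bounded number of vertices with probability at least $\theta-1/N-o(1)$. Lemma 3 then joins an entry to an exit. Concatenating the three programs gives an exact one. So an exact program of length at most $(\tau+\delta)\log n$ exists with probability at least
$$(\theta-1/N)(1+C/N)^{-1}-o(1).$$
Letting $N\to\infty$ matches the upper bound $\theta$.

Lemma 3 with $N=1$, entry $s$ and exit $T$ shows that $\theta>0$. Also $\theta<1$, since the root of the source tree may have no children. Lemma 4 supplies the matching lower bound on the length. ∎

A program is *feasible* in the sense of [1] if it is exact for some non-empty subset of $T$. Feasible colour programs therefore exist with non-vanishing probability exactly when $1<d<d_1$.

Forbidding partial halting is much more restrictive.

**Proposition 1 (No Partial Halting).** *Let $T$ be monochromatic. If $k(\lambda e^{-\lambda})^j>1$, an exact colour program that does not partially halt exists with probability bounded away from $0$. Otherwise whp there is none.*

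*Proof.* For the first statement, apply Lemma 3 to the plain patterns with $h=b=N=1$, noting that $\pi_1=\lambda e^{-\lambda}$. For the second, the expected number of plain bare bundles of depth $h$ is $(k(\lambda e^{-\lambda})^j)^h$, so Lemma 5(2) applies. ∎

Since $\lambda e^{-\lambda}\le1/e$, such programs need more than $e^j$ colours. In particular, two colours do not suffice for even one target, at any fixed degree.

## 4 Simple Toset Programs

We now allow the targets to have arbitrary colours. A toset program lets the $j$ paths use different colours in the same step. This gives more options, but every additional colour admits more stray walks. The balance is measured by
$$Z_h(j)=\sum_{(j,h)\text{-patterns }x}w(x)^j .$$

In Definition 1, $y_r$ increases with $y_{r-1}$ and decreases with $a_r$. So deleting rows cannot decrease the weight, and concatenation satisfies $w(xx')\ge w(x)w(x')$. In particular, $Z_{h+h'}(j)\ge Z_h(j)Z_{h'}(j)$.

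**Definition 4 (Favourable Degree).** The degree $d$ is *$j$-favourable* if $Z_h(j)>1$ for some $h$. Equivalently, $Z_h(j)$ is unbounded in $h$.

Different patterns may now share some rows and differ in others. The next lemma shows that this does not spoil the second moment.

**Lemma 7 (Spread Families Exist).** *If $Z_h(j)>1$, then for some $b$ and every $i\le j$ there is an $(h,2)$-spread family of $(i,b)$-patterns.*

*Proof.* For a random $(i,h)$-pattern $x$, put $\Delta(x)=\mathrm H(x)+i\,\mathbb E\log w(x)$, where $\mathrm H$ is entropy. By Jensen's inequality, $\Delta(x)\le\log Z_h(i)$. Equality holds for the law proportional to $w^i$, under which the rows are exchangeable.

Whenever the rows are exchangeable, Shearer's inequality gives, for the rows $x_I$ in a set $I$,
$$\mathrm H(x_I)+|I|\,\mathbb E\log w(x)\ \ge\ \frac{|I|}{i}\,\Delta(x).\tag{7}$$
Apply this with $i=j$ and the optimal law. Since $w(x_I)\ge w(x)$, we obtain $Z_h(i)>1$ for every $i\le j$.

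Now fix $i$. By continuity, there is an exchangeable law with rational probabilities and $\Delta>0$. For a large common multiple $t$ of the denominators, take all concatenations of $t$ patterns having exactly this empirical distribution. Each has $w=\exp(t\,\mathbb E\log w(x))$.

The family is invariant under permuting the $t$ pieces. So all possible contents of the rows in $I$ are equally frequent, and by Stirling's formula there are $\exp(t\,\mathrm H(x_I)-O(\log t))$ of them. By (7), the frequency of each is at most $w^{|I|}\exp(-t\Delta/i+O(\log t))$. This is at most $w^{|I|}/2$ for large $t$. Choose one $t$ for all $i$, and put $b=th$. ∎

**Lemma 8 (The Favourable Degrees).** *The $j$-favourable degrees form an interval $(1,d_j^*)$, with $d_1^*=d_1$ and $d_j^*>d_j$ for $j\ge2$. Every $j$-favourable $d>k$ satisfies $(2^k-1)\rho^j>1$.*

*Proof.* Write $u_r=1-y_r$ and $\xi_r=\lambda a_ru_{r-1}$, so that $u_0=1$ and $u_r=1-e^{-\xi_r}$.

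*Case $d\le1$.* Here $Z_h(j)\le(k\lambda)^{jh}\le1$.

*Case $1<d<k$.* Put $P_0=1$. Let $P_r=dP_{r-1}$ if $P_{r-1}\le1$, and $P_r=\lambda P_{r-1}$ otherwise. Then $\lambda\le P_r\le d$, and the second alternative occurs for $h'=\Omega(h)$ of the indices $r\le h$. Consider the patterns whose columns at these indices, counted from the end, are constant. There are $k^{h'}k^{j(h-h')}$ of them, and each has $\lambda a_r\le P_r/P_{r-1}$.

The inequality $1/(1-e^{-\xi})\ge1/\xi+1/2$ gives
$$P_r/u_r\ge P_{r-1}/u_{r-1}+P_r/2 .$$
Hence $u_r=O(1/r)$, and $\prod_ry_r\ge\exp(-d\sum_ru_{r-1})\ge h^{-O(1)}$. Since $P_h=\lambda^hk^{h-h'}$, we get $Z_h(j)\ge k^{h'}P_h^{\,j}h^{-O(1)}\to\infty$.

*Case $k\le d<d_j$.* The plain patterns alone contribute $k^h\pi_h^j\to\infty$.

*Monotonicity for $d>k$.* Let $\psi(\xi)=\xi/(e^\xi-1)$, a decreasing function. We have $\lambda y_r=\psi(\xi_r)u_r/(a_ru_{r-1})$, and so
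$$w(x)=u_h\prod_{r=1}^h\frac{\psi(\xi_r)}{a_r}.$$
By induction, $1-q\le u_r\le1$, where $1-q>0$. So $Z_h(j)$ is unbounded exactly when
$$Z'_h=\sum_x\prod_r\big(\psi(\xi_r)/a_r\big)^j$$
is unbounded. Each $\xi_r$ increases with $\lambda$, so $Z_h'$ decreases with $\lambda$. The favourable degrees thus form an interval. It is open, because each $Z_h(j)$ is continuous in $d$.

*Upper bound.* For $d>k$ we have $\psi(\xi_r)\le\psi(\lambda(1-q))=\rho$. At most $a^j$ columns use a given set of $a$ colours. Hence $Z_h(j)\le Z_h'\le((2^k-1)\rho^j)^h$.

*Comparison with $d_j$.* For $j=1$ all patterns are plain, so $d_1^*=d_1$. Let $j\ge2$ and $d=d_j$. The map $y\mapsto e^{\lambda(y-1)}$ has derivative at most $\rho<1$ on $[0,q]$, so $q-q_r\le\rho^r$. It follows that
$$k^h\pi_h^j=\prod_{r\le h}(q_r/q)^j\ge c$$
for some $c>0$ and all $h$. Now take the patterns with exactly one non-constant column. Each of its $h$ positions contributes at least $c^2(\lambda e^{-d})^j$ to $Z_h(j)$. So $d_j$ is favourable, and $d_j^*>d_j$. ∎

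**Theorem 2 (Toset Programs).** *Let the $j$ targets have any colours.*

1. *If $1<d<d_j^*$, an exact toset program of length $O(\log n)$ exists with probability bounded away from $0$.*
2. *For all other $d$, whp there is no exact toset program of any length.*

*Proof.* For item 1, apply Lemma 3 to the families of Lemma 7, with $N=1$, entry $s$ and exit $T$.

For item 2, the colours below the top level of a bundle of depth $h$ form a $(j,h)$-pattern $x$. For each of the $k^j$ colourings of the top level, the expected number of clean bundles with pattern $x$ is at most $w(x)^j$. The expected total is therefore at most $k^jZ_h(j)\le k^j$, and Lemma 5(2) applies. ∎

## 5 Conclusion

Exact graph-walking programs in a sparse random graph appear at one degree and disappear at a higher one. Colour programs can address $j$ prescribed targets with non-vanishing probability exactly when $j<\log k/\log(1/\rho)$. They can do so for every fixed $j$ only at $d=k$, whereas toset programs can do so precisely for $1<d\le k$.

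Formula (1) gives the depth that a miner of colour programs must reach before its first output. For one target and $1<d\le k$ it equals $\log_d n$, the ordinary typical distance. For $d>k$ it increases as edges are added, although distances shrink, and its constant diverges as $d$ approaches $d_j$.

We have not determined the asymptotic length of the shortest toset program. It also remains open how fast $|T|$ may grow with $n$ when $1<d\le k$, once targets with local obstructions are excluded.
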